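# Target-Selected Q-Learning: A Target Network Suffices for Minimax Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Does a target network make Q-learning more sample efficient? For tabular discounted Markov decision processes, we show that the answer depends on what the target is used for. If it both selects and evaluates the next action, as in deep Q-learning and periodic Q-learning, then every schedule of stepsizes and target updates needs $\Omega(|\mathcal S||\mathcal A|(1-\gamma)^{-4}\varepsilon^{-2})$ samples. Up to logarithms, Q-learning already achieves this without a target. If an averaged target selects the action and the online estimate evaluates it, then $\tilde{\mathcal O}(|\mathcal S||\mathcal A|(1-\gamma)^{-3}\varepsilon^{-2})$ samples suffice, which is minimax optimal. No replay, batching or recentering is needed. With a schedule that has no tuning parameter, the same algorithm reproduces the model-based estimate up to $\tilde{\mathcal O}(T^{-2/3})$ after $T$ steps of a single trajectory, with no assumption on action gaps.

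## 1. Introduction

Deep Q-learning (Mnih et al., 2015) modifies Q-learning (Watkins and Dayan, 1992) by bootstrapping from a slowly changing copy of the current estimate, the target network. Lee and He (2020) proposed to explain its success through sample complexity. They analyzed a tabular version, periodic Q-learning (PQ-learning), obtained a polynomial bound, and called for more efficient algorithms built on target networks.

A comparison of upper bounds cannot show that a target helps, and the bounds for standard Q-learning have since improved. Its sample complexity is now known to exceed the minimax rate by one factor of the horizon (Li et al., 2024). We determine when a target network removes this factor.

We use the model of Lee and He (2020). A discounted Markov decision process (DMDP) has finite state and action spaces $\mathcal S$ and $\mathcal A$, transition matrix $P$, rewards $r(s,a)\in[-1,1]$ and discount factor $\gamma\in(0,1)$. At time $t$ the learner sees a pair $z_t=(s_t,a_t)$, its reward, and a next state $s_t'\sim P(\cdot\mid z_t)$. Except in Theorem 5, the samples are i.i.d. with $z_t\sim d$. We write

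$$H:=\frac1{1-\gamma},\qquad c:=\min_z d(z)>0 .$$

We study Algorithm 1, which we call *target-selected Q-learning* (TSQ-learning).

---

**Algorithm 1: Target-Selected Q-Learning**

Input: stepsizes $\beta_t\in(0,1]$ and target rates $\tau_t\in(0,1]$. Set $Q_1=\bar Q_1=0$.

For $t=1,2,\ldots$:

1. Observe $z_t$, $r(z_t)$ and $s_t'$.
2. Select with the target: $a^+=\arg\max_a\bar Q_t(s_t',a)$, breaking ties by a fixed rule.
3. Evaluate with the online estimate: $Q_{t+1}(z_t)=Q_t(z_t)+\beta_t\big(r(z_t)+\gamma Q_t(s_t',a^+)-Q_t(z_t)\big)$. Other entries are unchanged.
4. Update the target: $\bar Q_{t+1}=(1-\tau_t)\bar Q_t+\tau_tQ_{t+1}$.

At time $T$, return $\bar Q_T$ and its greedy policy.

---

We prove three results.

- **TSQ-learning is minimax optimal.** With constant $\beta$ and $\tau$, it estimates $Q^*$ to accuracy $\varepsilon\le1$ from $\tilde{\mathcal O}(H^3/(c\varepsilon^2))$ samples. For $\varepsilon\le H^{-1/2}$, its greedy policy is $\varepsilon$-optimal at the same cost (Theorem 3).
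- **The conventional use of a target does not help.** If the update bootstraps from $\max_a\bar Q_t(s_t',a)$, then $\Omega(H^4/(c\varepsilon^2))$ samples are needed, whatever the stepsizes, periods or averaging weights (Theorem 4).
- **TSQ-learning matches the model-based estimate to first order.** With $\beta_t=t^{-2/3}$ and a running average as target, it solves the empirical DMDP up to an error of order $T^{-2/3}$, without storing any transitions. This also holds for Markovian samples (Theorem 5).

**Table 1.** Samples needed to estimate $Q^*$ to accuracy $\varepsilon\le1$ under uniform sampling. The first row includes the factor $1/\ln\gamma^{-1}$ in the cited theorem.

| Algorithm | Sample complexity |
|---|---|
| PQ-learning (Lee and He, 2020) | $\tilde{\mathcal O}(\lvert\mathcal S\rvert^3\lvert\mathcal A\rvert^3H^5/\varepsilon^2)$ |
| Q-learning (Li et al., 2024) | $\tilde{\mathcal O}(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^4/\varepsilon^2)$ |
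| **Every conventional target scheme** (Theorem 4) | $\Omega(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^4/\varepsilon^2)$ |
| **TSQ-learning** (Theorem 3) | $\tilde{\mathcal O}(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3/\varepsilon^2)$ |
| Variance-reduced Q-learning (Wainwright, 2019b; Li et al., 2022) | $\tilde{\mathcal O}(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3/\varepsilon^2)$ |
| Every algorithm (Azar et al., 2013) | $\Omega(\lvert\mathcal S\rvert\lvert\mathcal A\rvert H^3/\varepsilon^2)$ |

**Related works.** The selection rule in Algorithm 1 is not new. It is Double DQN (van Hasselt et al., 2016) with the two networks exchanged, a placement tested by van Hasselt et al. (2018) under the name inverse double Q-learning. The closest work is momentum value iteration (Vieillard et al., 2020), which is essentially the synchronous case with $\beta_t=1$. That paper shows that averaging can compensate errors, but its sample bound requires an additional assumption on those errors. Small stepsizes are essential to our argument, which needs no such assumption.

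Much of the theory of target networks concerns stability under function approximation (Zhang et al., 2021; Chen et al., 2023; Lee, 2026). Weissmann et al. (2026) improve the upper bound for PQ-learning by letting the periods grow. Agarwal et al. (2022) combine a target with experience replay and obtain an $H^3$ rate by reusing stored data. The lower bound of Li et al. (2024) concerns Q-learning without a target, for particular families of stepsizes.

The minimax rate itself is attained by model-based planning (Azar et al., 2013), by recentering (Sidford et al., 2018; Wainwright, 2019b; Li et al., 2022), and by KL-regularized value iteration (Kozuno et al., 2022). Some recentered methods cover a wider range of $\varepsilon$ than ours (Jin et al., 2024). Averaging the output of standard Q-learning is asymptotically efficient under a gap-type condition (Li et al., 2023), which Theorem 5 does not need. To our knowledge, Theorems 3 and 4 are the first proof that a target network alone improves the order of the sample complexity of tabular Q-learning.

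## 2. Target-Selected Q-learning

All norms are maximum norms, and inequalities between vectors are entrywise. Let $D=\operatorname{diag}(d)$, and let $\mathbf TQ=r+\gamma P\max_aQ(\cdot,a)$ be the Bellman operator. Its fixed point is $Q^*$, with value function $V^*$ and greedy policy $\pi^*$. For $z=(s,a)$, define

$$g(z):=V^*(s)-Q^*(z),\qquad \sigma(z)^2:=\gamma^2\operatorname{Var}_{s'\sim P(\cdot\mid z)}V^*(s').$$

Let $\pi_t$ be the greedy policy of $\bar Q_t$, and put

$$M_t(s):=\max_a\bar Q_t(s,a),\qquad V_t(s):=Q_t(s,\pi_t(s)),\qquad b_t:=r+\gamma PV_t-Q_t .$$

By induction, all entries of $Q_t$ and $\bar Q_t$ lie in $[-H,H]$. Hence $\|Q_{t+1}-Q_t\|\le2H\beta_t$. We write the online update as

$$Q_{t+1}=Q_t+\beta_t(Db_t+\xi_t),\tag{1}$$

where

$$\xi_t(z):=\mathbf 1\{z_t=z\}\big(r(z)+\gamma V_t(s_t')-Q_t(z)\big)-d(z)b_t(z).$$

We have $\|\xi_t\|\le4H$. Under i.i.d. sampling, $(\xi_t)$ is a martingale difference sequence. A bar over any sequence denotes the average formed from it as in step 4.

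Suppose that $\beta_t=\beta$ and $\tau_t=\tau$ are constant. For $t\le0$ set $Q_t=0$, $V_t=0$ and $\xi_t=-Dr$, so that (1) holds for all integers $t$. In this case we take $\bar X_t=\tau\sum_{k\ge0}(1-\tau)^kX_{t-k}$, which agrees with step 4 for sequences that vanish for $t\le1$. Averaging (1) gives

$$\bar Q_{t+1}=\bar Q_t+\beta D(r+\gamma P\bar V_t-\bar Q_t)+\beta\bar\xi_t.\tag{2}$$

Our key observation is that $\bar V_t$ nearly equals $M_t$ on every sample path. Thus the target itself performs Q-learning, at the speed of the online estimate but with the averaged noise $\bar\xi_t$.

**Remark.** In PQ-learning, values propagate through the table that is maximized. This table must be renewed about $H$ times, so it can average only about $cT/H$ samples per entry. In TSQ-learning, values propagate through the online table, and the maximized table can average nearly $cT$ samples per entry. Step 4 can be performed lazily with one time stamp per entry, because $\bar Q_t(z)-Q_t(z)$ shrinks by a known factor between visits to $z$. The algorithm therefore uses $\mathcal O(|\mathcal S||\mathcal A|)$ memory and $\mathcal O(|\mathcal A|)$ operations per sample.

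## 3. Main Results

We begin with the pathwise observation. Define the gain from switching actions by $J_t:=0$ for $t\le1$ and

$$J_{t+1}(s):=Q_{t+1}(s,\pi_{t+1}(s))-Q_{t+1}(s,\pi_t(s)).$$

**Proposition 1 (Averaging nearly commutes with maximization).** *Let $G_t:=\bar V_t-M_t$. For all schedules and all data, $J_t\ge0$, $0\le G_t\le\bar J_t$, and*

$$J_{t+1}(s)=V_{t+1}(s)-V_t(s)-(Q_{t+1}-Q_t)(s,\pi_t(s)).\tag{3}$$

*Consequently, for all $s$ and $1\le u\le t$,*

$$\sum_{j=u}^{t-1}J_{j+1}(s)\le2H+2H\sum_{j=u}^{t-1}\beta_j,\qquad \sum_{j=u}^{t-1}|V_{j+1}(s)-V_j(s)|\le2H+4H\sum_{j=u}^{t-1}\beta_j.\tag{4}$$

The discrepancy $G_t$ is thus of first order in the stepsize. By contrast, maximizing the online table creates a bias of order $\sqrt{\beta}$ when two actions tie.

Fix $\varepsilon\in(0,1]$ and $\delta\in(0,1)$, and choose the constant parameters

$$\iota:=10\ln\frac{10^6H}{c\varepsilon\delta},\qquad \beta:=\frac{\min\{1,\varepsilon\sqrt H\}}{10^6H^2\iota},\qquad \tau:=\frac{c\varepsilon^2}{10^6H^3\iota}.\tag{5}$$

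Put $m:=\lceil\iota/\tau\rceil$, $\kappa_1:=\sqrt{\tau\iota/c}=10^{-3}\varepsilon H^{-3/2}$ and $\kappa_2:=\sqrt{\beta\iota}$. These choices satisfy

$$4He^{-\iota}\le\tau\le c\beta/H,\qquad \beta\le\kappa_1\le\kappa_2\le10^{-3}/H.\tag{6}$$

Let $\mathcal E(y,u)$ be the event that

$$H\|\bar Q_t-Q^*\|\le y^2\quad\text{and}\quad\|Q_t-\bar Q_t\|\le y\qquad\text{for all }u\le t\le T.$$

**Proposition 2 (Error reduction).** *Use the parameters (5), and fix $y\in[\sqrt H,2H]$ and $1\le u\le T$. Outside an event of probability at most $6(T-u+1)e^{-\iota}/c$, the event $\mathcal E(y,u)$ implies that for all $u+2m\le t\le T$,*

$$\|\bar Q_t-Q^*\|\le81\kappa_1Hy,\qquad\|Q_t-\bar Q_t\|\le151\kappa_2Hy,\tag{7}$$

$$|D^{-1}\bar\xi_t|\le10\kappa_1(\sigma+y),\qquad\|G_t\|\le10\beta y.\tag{8}$$

Applying Proposition 2 logarithmically many times gives the first theorem.

**Theorem 3 (Sample complexity).** *Run TSQ-learning with the parameters (5). For every*

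$$T\ge\frac{5\iota^2}{\tau}=\mathcal O\left(\frac{\iota^3}{c(1-\gamma)^3\varepsilon^2}\right),$$

*the following hold with probability at least $1-\delta$:*

1. $\|\bar Q_T-Q^*\|\le\varepsilon$.
2. *If $\varepsilon\le\sqrt{1-\gamma}$, then also $\|V^{\pi_T}-V^*\|\le\varepsilon$.*

Taking $\delta=\varepsilon/(2H)$ gives the same bounds in expectation, with $2\varepsilon$ in place of $\varepsilon$. Under uniform sampling $1/c=|\mathcal S||\mathcal A|$, so the rate matches the lower bound of Azar et al. (2013) up to logarithms. Part 2 avoids the factor $H^2$ in sample size that is usually lost in passing from values to a policy.

We next consider targets that both select and evaluate. A *conventional target scheme* consists of deterministic stepsizes $\beta_t\in[0,1]$ and deterministic weights $w_{t,j}\ge0$ with $\sum_{j\le t}w_{t,j}=1$. It starts from $Q_1=0$, forms $\bar Q_t=\sum_{j\le t}w_{t,j}Q_j$, updates

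$$Q_{t+1}(z_t)=Q_t(z_t)+\beta_t\Big(r(z_t)+\gamma\max_a\bar Q_t(s_t',a)-Q_t(z_t)\Big),$$

and returns $\bar Q_T$. This class contains standard Q-learning, PQ-learning with arbitrary periods, and soft target updates (Lillicrap et al., 2016). It also allows arbitrary averaging of the output, because the final weights are free.

**Theorem 4 (Lower bound for conventional targets).** *Let $\gamma\ge1/2$ and $|\mathcal S|,|\mathcal A|\ge2$. Suppose that two actions at some state each have sampling probability $c$, as under uniform sampling. There is a DMDP on which every conventional target scheme satisfies, for every $T$,*

$$\mathbb E\|\bar Q_T-Q^*\|\ge\frac{2^{-16}H}{\sqrt{1+4cT/H^2}}.$$

*In particular, expected error $\varepsilon\le2^{-17}H$ requires $T\ge2^{-35}H^4/(c\varepsilon^2)$.*

One DMDP works for all schemes, so even tuning the schedule to that DMDP does not help. By Li et al. (2024), the bound is tight up to logarithms.

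The last result allows dependent samples. Suppose that, given the past, $z_{t+1}$ is drawn from a fixed distribution that depends only on $s_t'$. This covers both i.i.d. sampling and a trajectory of a stationary behavior policy. Assume that the chain $(z_t)$ has stationary distribution $d$ and mixing time $t_{\rm mix}$, at total variation distance $1/4$. The initial pair is arbitrary.

Let $\hat P$ be the empirical transition matrix of the first $T$ samples, with arbitrary distributions at unvisited pairs. Let $\hat Q_T$ be the optimal Q-function of this empirical DMDP.

**Theorem 5 (Equivalence with the model-based estimate).** *Run TSQ-learning with $\beta_t=t^{-2/3}$ and $\tau_t=1/(t+1)$. There is a universal polynomial $p$ such that, for every DMDP and every $T$, with probability at least $1-\delta$,*

$$\|\bar Q_T-\hat Q_T\|\le p\big(H,\,1/c,\,t_{\rm mix},\,\ln(3T/\delta)\big)\,T^{-2/3}.$$

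*The same bound holds for the suboptimality of $\pi_T$ in the empirical DMDP.*

Hence $\sqrt T(\bar Q_T-\hat Q_T)\to0$ in probability, uniformly over all problems with given $H$, $c$ and $t_{\rm mix}$. TSQ-learning therefore has the same limiting error distribution as the model-based estimate, including its constants, even when optimal actions tie.

## 4. Technical Proofs

This section proves the two propositions and the lower bound. The lemmas and Theorems 3 and 5 are proved in the Appendix.

### 4.1 Proof of Proposition 1

We adapt the follow-the-leader argument of online learning (Kalai and Vempala, 2005). Fix $s$ and omit it from the notation. Since $\pi_t$ is greedy for $\bar Q_t$,

$$k_t:=(1-\tau_t)\big(M_t-\bar Q_t(\pi_{t+1})\big)\ge0 .$$

Since $\pi_{t+1}$ is greedy for $\bar Q_{t+1}$,

$$0\le\bar Q_{t+1}(\pi_{t+1})-\bar Q_{t+1}(\pi_t)=\tau_tJ_{t+1}-k_t .$$

Thus $0\le k_t\le\tau_tJ_{t+1}$. Moreover, $M_{t+1}=(1-\tau_t)M_t+\tau_tV_{t+1}-k_t$, so $G_{t+1}=(1-\tau_t)G_t+k_t$. As $G_1=0$, induction gives $0\le G_t\le\bar J_t$.

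Identity (3) follows from the definitions, and summing it gives the first bound in (4). Since $J_{j+1}\ge0$, identity (3) also gives $|V_{j+1}-V_j|\le J_{j+1}+2H\beta_j$. This yields the second bound. $\blacksquare$

### 4.2 Proof of Proposition 2

Call a pair $z$ *admissible* if $Hg(z)\le2y^2$. Let $\Psi(s):=H^2-V^*(s)^2\in[0,H^2]$. The first lemma is a one-step form of the total variance bound of Azar et al. (2013). This form remains useful when the policy changes at every step.

**Lemma 6 (Variance potential).** *If $y\ge\sqrt H$, then every admissible $z=(s,a)$ satisfies*

$$\sigma(z)+y\le\frac{\Psi(s)-\gamma P\Psi(z)}{2y}+4y .$$

**Lemma 7 (Switched recursion).** *Let $y\ge\sqrt H$ and $\kappa,\omega\ge0$. Suppose that for $t_0\le t<T$,*

$$X_{t+1}=X_t+\beta D(\gamma PY_t-X_t)+\beta\eta_t,\qquad |Y_t(s)|\le\omega+\max_{a:\,(s,a)\text{ admissible}}|X_t(s,a)| .$$

*Define the filtered noise by $W_{t_0}=0$ and $W_{t+1}=(I-\beta D)W_t+\beta\eta_t$. If $|W_t|\le\kappa(\sigma+y)$ for $t_0\le t\le T$, then for these $t$,*

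$$\|X_t\|\le(1-c\beta/H)^{t-t_0}\|X_{t_0}\|+7\kappa Hy+H\omega .$$

We use the inequality of Freedman (1975) in the following form. Consider a martingale that starts at zero and has increments bounded by $B$. The probability that its conditional variances sum to at most $v$ while its final absolute value exceeds $\sqrt{2v\iota}+B\iota$ is at most $2e^{-\iota}$.

We apply this to three martingales for each time and coordinate. There are at most $1/c$ coordinates, so a union bound gives the stated failure probability.

**Consequences of $\mathcal E(y,u)$.** Let $u\le t\le T$. Since $g(s,\pi_t(s))\le2\|\bar Q_t-Q^*\|$, the pairs $(s,\pi_t(s))$ are admissible. So are the pairs $(s,\pi^*(s))$. Both $\|Q_t-Q^*\|$ and $\|V_t-V^*\|$ are at most $y+y^2/H\le3y$, and hence $\|b_t\|\le6y$.

The temporal difference at $z$ differs from $\gamma(V^*(s_t')-PV^*(z))$ by at most $6y$. The conditional variance of $\xi_t(z)$ is therefore at most $36\,d(z)(\sigma(z)+y)^2$.

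Set $t_0=u+m$, and let $t_0\le t\le T$ from now on.

**The averaged noise.** Apply Freedman's inequality to the terms of $\bar\xi_t(z)$ with index at least $u$, taking $v=36\tau d(z)(\sigma(z)+y)^2$ and $B=4\tau H$. The older terms total at most $4He^{-\iota}\le\tau$. Hence

$$|\bar\xi_t(z)|/d(z)\le9\kappa_1(\sigma(z)+y)+5H\kappa_1^2\le10\kappa_1(\sigma(z)+y).$$

This is the first bound in (8). The filtered noise for $\eta=\bar\xi$ obeys the same bound, since its entry at $z$ is a convex combination of zero and the numbers $\bar\xi_j(z)/d(z)$.

**The online noise.** For the filtered noise with $\eta=\xi$, take $v=36\beta(\sigma(z)+y)^2$ and $B=4\beta H$. Its absolute value at $z$ is at most

$$9\kappa_2(\sigma(z)+y)+4H\kappa_2^2\le10\kappa_2(\sigma(z)+y).$$

**The discrepancy.** Proposition 1 gives

$$0\le G_t(s)\le\bar V_t(s)-\bar V_{t-1}(s)-\tau\sum_{j=1}^{t-1}(1-\tau)^{t-1-j}(Q_{j+1}-Q_j)(s,\pi_j(s)).$$

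The first difference is at most $2\tau H\le2\beta$. The terms with $j<u$ contribute at most $2\beta He^{-\iota}\le\beta$.

For $j\ge u$, substitute (1). The terms containing $Db_j$ contribute at most $6\beta y$. The variables $\xi_j(s,\pi_j(s))$ are martingale differences, because $\pi_j$ is determined before sample $j$ is drawn. Freedman's inequality with $v=16\tau H^2$ and $B=4\tau H$ bounds their weighted average by $1$, so they contribute at most $\beta$. Thus $G_t(s)\le4\beta+6\beta y\le10\beta y$, which completes (8).

**The target error.** By (2), the recursion in Lemma 7 holds with

$$X_t=\bar Q_t-Q^*,\qquad Y_t=M_t-V^*+G_t,\qquad\eta_t=\bar\xi_t.$$

Since $X_t(s,\pi^*(s))\le M_t(s)-V^*(s)\le X_t(s,\pi_t(s))$, we may take $\omega=10\beta y$ and $\kappa=10\kappa_1$. For $t\ge t_0+m$, the initial term is at most $2He^{-\iota}\le\tau$ by (6). Therefore

$$\|\bar Q_t-Q^*\|\le\tau+70\kappa_1Hy+10\beta Hy\le81\kappa_1Hy .$$

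**The distance between the two tables.** Subtracting (2) from (1) gives the recursion in Lemma 7 with

$$X_t=Q_t-\bar Q_t,\qquad Y_t=V_t-\bar V_t,\qquad\eta_t=\xi_t-\bar\xi_t.$$

Here $Y_t(s)=X_t(s,\pi_t(s))-G_t(s)$, so we may take $\omega=10\beta y$ and $\kappa=20\kappa_2$. For $t\ge t_0+m$,

$$\|Q_t-\bar Q_t\|\le\tau+140\kappa_2Hy+10\beta Hy\le151\kappa_2Hy.\qquad\blacksquare$$

### 4.3 Proof of Theorem 4

Label the states and actions so that $d(1,1)=d(1,2)=c$. At state $1$, every action has reward $-1$, stays at state $1$ with probability $\gamma$, and otherwise moves to state $2$. All other states are absorbing with reward zero. Tied actions of this kind also underlie the example of Li et al. (2024).

We have $V^*(1)=-v^*$, where $v^*=1/(1-\gamma^2)\ge H/2$. Table entries outside state $1$ remain zero. Define

$$U_t:=-\max_a\bar Q_t(1,a)\in[0,H],\qquad e_t:=v^*-\mathbb EU_t .$$

Since $\mathbb E\|\bar Q_T-Q^*\|\ge e_T$, it suffices to bound $e_T$ from below.

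For $a\in\{1,2\}$, the update has the form

$$Q_{t+1}(1,a)=(1-c\beta_t)Q_t(1,a)-c\beta_t(1+\gamma^2U_t)+\beta_t\zeta_t^a,$$

where $\zeta_t^a$ is a martingale difference. Unrolling and averaging gives

$$\bar Q_t(1,a)=\sum_{i<t}\lambda_{t,i}\big(-1-\gamma^2U_i+\zeta_i^a/c\big).$$

The weights $\lambda_{t,i}\ge0$ are deterministic, sum over $i$ to at most one, and are the same for both actions. Hence

$$F_t:=\bar Q_t(1,1)-\bar Q_t(1,2)=\frac1c\sum_{i<t}\lambda_{t,i}(\zeta_i^1-\zeta_i^2).$$

Using $\max\{x,x'\}=(x+x')/2+|x-x'|/2$ and $v^*=1+\gamma^2v^*$, we obtain

$$e_t\ge\Big(1-\sum_{i<t}\lambda_{t,i}\Big)v^*+\gamma^2\sum_{i<t}\lambda_{t,i}e_i+\frac12\mathbb E|F_t|.\tag{9}$$

The next lemma shows that weight on recent samples creates a bias. Put

$$\ell:=4T/H,\qquad\theta:=(1+c\ell/H)^{-1/2},\qquad\mathcal I_t:=\{i\ge1:\ t-\ell\le i<t,\ \mathbb EU_i\ge H/4\}.$$

**Lemma 8 (Bias from recent samples).** *For every $t\le T$, $\ \mathbb E|F_t|\ge2^{-12}\theta\sum_{i\in\mathcal I_t}\lambda_{t,i}$.*

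Let $\nu=2^{-13}\theta$. By (9) and Lemma 8, $e_t$ is at least a convex combination of $v^*$ and the numbers

$$\gamma^2e_i+\nu\mathbf 1\{i\in\mathcal I_t\},\qquad i<t.$$

We prove by induction that $e_t\ge f(t):=\frac{\nu H}{8}(2-t/T)$ for $t\le T$. Since $f\le\nu H/4$ and $1-\gamma^2\le2/H$, the induction hypothesis gives $\gamma^2e_i\ge f(i)-\nu/2$. Each term of the combination is at least $f(t)$:

- The first term satisfies $v^*\ge H/2\ge f(t)$. This also settles $t=1$.
- If $\mathbb EU_i<H/4$, then $\gamma^2e_i\ge H/16\ge f(t)$.
- If $i<t-\ell$, then $f(i)\ge f(t)+\nu/2$, so $\gamma^2e_i\ge f(t)$.
- Otherwise $i\in\mathcal I_t$, and $\gamma^2e_i+\nu\ge f(i)\ge f(t)$.

Thus $e_T\ge\nu H/8=2^{-16}\theta H$, which is the claimed error bound. The bound on $T$ follows by rearranging. $\blacksquare$

## 5. Discussions

In the tabular setting, a target network can save a full factor of the horizon. No schedule of conventional target updates achieves this saving, whereas an averaged target that only selects actions does. With a running average, that target also recovers the model-based estimate to first order.

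These results have limits. Theorem 4 concerns value estimation from zero initialization with schedules that do not depend on the data. It does not cover replay or Double DQN. Theorem 3 gives the optimal rate for the policy only when $\varepsilon\le\sqrt{1-\gamma}$, and we have not optimized the constants or the polynomial in Theorem 5.

We also make no claim about function approximation, where a frozen evaluation target can be needed for stability. However, the bound $0\le G_t\le\bar J_t$ and the averaging step leading to (2) also hold for linearly parameterized Q-functions. It would be interesting to analyze an algorithm with two targets: a periodic one that evaluates, and an averaged one that selects.

# Appendix

## A. Proofs of Technical Lemmas

### A.1 Proof of Lemma 6

The Bellman equation gives $\gamma PV^*(z)=V^*(s)-g(z)-r(z)$. The square of this quantity is at least $V^*(s)^2-2H(1+g(z))$. Hence

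$$\begin{aligned}\sigma(z)^2&\le\gamma P\big[(V^*)^2\big](z)-V^*(s)^2+2H(1+g(z))\\&=\Psi(s)-\gamma P\Psi(z)+H+2Hg(z)\\&\le\Psi(s)-\gamma P\Psi(z)+5y^2 .\end{aligned}$$

The lemma follows from $\sigma\le\sigma^2/(2y)+y/2$. $\blacksquare$

### A.2 Proof of Lemma 7

Following Tsitsiklis (1994) and Wainwright (2019a), we subtract the filtered noise. The difference $Z_t=X_t-W_t$ satisfies

$$Z_{t+1}=(I-\beta D)Z_t+\beta D\gamma PY_t .$$

Define

$$k:=H(4\kappa y+\omega),\qquad\Gamma:=\frac{\kappa}{2y}\gamma P\Psi+k,\qquad\varrho_t:=\max_z\big(|Z_t(z)|-\Gamma(z)\big)_+ .$$

For an admissible pair $(s,a)$, Lemma 6 gives

$$|X_t(s,a)|\le\varrho_t+k+\frac{\kappa}{2y}\Psi(s)+4\kappa y .$$

Therefore $|Y_t|\le\varrho_t+\frac\kappa{2y}\Psi+k(1+1/H)$. Since $\gamma(1+1/H)\le1$, we get $\gamma P|Y_t|\le\gamma\varrho_t+\Gamma$. Substituting this in the recursion yields $\varrho_{t+1}\le(1-c\beta/H)\varrho_t$.

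Finally, $\varrho_{t_0}\le\|X_{t_0}\|$. Using $\sigma\le H\le y^2$,

$$\|X_t\|\le\varrho_t+\frac{\kappa H^2}{2y}+k+\kappa(H+y)\le\varrho_t+7\kappa Hy+H\omega.\qquad\blacksquare$$

### A.3 Proof of Lemma 8

Fix $t$. Write $\mu=\mathbb E|F_t|$, $q=c/H$ and $\Lambda=\sum_{i\in\mathcal I_t}\lambda_{t,i}$. Let $S_i$ be the partial sums defining $F_t$, with $S_0=0$. They form a martingale, so $\mathbb E|S_i|\le\mu$. Fix $\alpha>16\mu$.

Let $i\in\mathcal I_t$. Since $U_i\le H$ and $\mathbb EU_i\ge H/4$, we have $\mathbb P(U_i\ge H/8)\ge1/8$. By Markov's inequality, the event

$$\{U_i\ge H/8,\ |S_{i-1}|\le\alpha\}$$

has probability at least $1/16$. It is determined before sample $i$ is drawn.

Given the past, consider the two outcomes in which the pair $(1,1)$ is sampled and the state stays or leaves. Each has probability at least $q$, because $\gamma\ge1/2$. Their values of $\zeta_i^1-\zeta_i^2$ differ by $\gamma U_i$, so one has absolute value at least $U_i/4$. On the event above, it follows that with conditional probability at least $q$,

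$$|S_i-S_{i-1}|\ge h_i:=\frac{\lambda_{t,i}}{32q}.$$

Let $\phi(x)=x^2/(4\alpha)$ for $|x|\le2\alpha$, and $\phi(x)=|x|-\alpha$ otherwise. This function is convex and differentiable, and $0\le\phi(x)\le|x|$. For $|x|\le\alpha$ and all $h$,

$$\phi(x+h)-\phi(x)-\phi'(x)h\ge\tfrac14\min\{h^2/\alpha,|h|\}.$$

Telescope $\mathbb E\phi(F_t)$ along the martingale. The linear terms have mean zero, and all remainders are nonnegative. Thus

$$\mu\ge\mathbb E\phi(F_t)\ge\frac q{64}\sum_{i\in\mathcal I_t}\min\{h_i^2/\alpha,h_i\}.$$

Since $\theta\le1$, we have $\min\{h^2/\alpha,h\}\ge\theta h-\theta^2\alpha/4$ for $h\ge0$. Also $|\mathcal I_t|\le\ell$ and $q\ell\theta^2\le1$. Therefore

$$\mu\ge\frac{\theta\Lambda}{2048}-\frac{\alpha}{256}.$$

Letting $\alpha\downarrow16\mu$ gives $\mu\ge2^{-12}\theta\Lambda$. $\blacksquare$

## B. Proof of Theorem 3

Let $n=\lceil\log_2(2\sqrt H)\rceil$. For $0\le i\le n$, set

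$$y_i=\max\{2^{1-i}H,\sqrt H\},\qquad u_i=T-2(n+1-i)m .$$

We have $n+1\le\iota$ and $2(n+1)m+1\le5\iota^2/\tau$, so $u_0\ge1$.

Apply Proposition 2 to each $(y_i,u_i)$. With $x=10^6H/(c\varepsilon\delta)$, the total failure probability is at most

$$\frac{30\iota^3e^{-\iota}}{c\tau}\le30\iota^4x^{-7}\le\delta .$$

We work outside these failure events.

**Values.** The event $\mathcal E(y_0,u_0)$ always holds. If $\mathcal E(y_i,u_i)$ holds, then (6) and (7) show that for $u_i+2m\le t\le T$,

$$H\|\bar Q_t-Q^*\|\le0.081\sqrt H\,y_i\le y_i^2/4,\qquad\|Q_t-\bar Q_t\|\le y_i/2 .$$

By induction, $\mathcal E(y_n,u_n)$ holds. Therefore (7) and (8) hold at $t=T$ with $y=\sqrt H$. In particular,

$$\|\bar Q_T-Q^*\|\le81\kappa_1H^{3/2}=0.081\,\varepsilon .$$

**Policy.** Let $\varepsilon\le H^{-1/2}$ and $y=\sqrt H$. By (2), the Bellman residual $\rho:=\mathbf T\bar Q_T-\bar Q_T$ satisfies

$$\rho=\frac\tau\beta D^{-1}(Q_{T+1}-\bar Q_T)-D^{-1}\bar\xi_T-\gamma PG_T .$$

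By (7), $\|Q_{T+1}-\bar Q_T\|\le151\kappa_2Hy+2\beta H\le153\kappa_2Hy$. The parameters satisfy

$$\frac{\tau}{c\beta}=\frac{\kappa_1^2}{\kappa_2^2},\qquad\Big(\frac{H\kappa_1}{\kappa_2}\Big)^2=\varepsilon\sqrt H\le1.$$

The first term of $\rho$ therefore has norm at most $153\kappa_1y$. Together with (8) and $\beta\le\kappa_1$, this gives $|\rho|\le173\kappa_1(\sigma+y)$.

Write $\pi=\pi_T$, and use the subscript $\pi$ for restriction to the pairs $(s,\pi(s))$. Since $\pi$ is greedy for $\bar Q_T$,

$$V^\pi-M_T=(I-\gamma P_\pi)^{-1}\rho_\pi .$$

These pairs are admissible, and $(I-\gamma P_\pi)^{-1}$ has nonnegative entries. Lemma 6 gives

$$\|V^\pi-M_T\|\le173\kappa_1\Big(\frac{H^2}{2y}+4Hy\Big)\le0.8\,\varepsilon .$$

Adding $\|M_T-V^*\|\le0.081\,\varepsilon$ completes the proof. $\blacksquare$

## C. Proof of Theorem 5

In this section bars denote running averages, $\bar X_t=t^{-1}\sum_{j=1}^tX_j$. The symbol $\lesssim$ hides a deterministic factor bounded by a universal polynomial in $H$, $1/c$, $t_{\rm mix}$ and $\ln(3T/\delta)$. Note that $|\mathcal S||\mathcal A|\le1/c$. We apply the Azuma–Hoeffding inequality to $\mathcal O(T^2/c^2)$ sums, and a union bound makes all these estimates hold together with probability at least $1-\delta$.

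Write $\Delta_t=Q_t-Q^*$ and $x_t=\max\{\|\Delta_t\|,\|V_t-V^*\|\}\le2H$. We combine Proposition 1 with the summation argument of Polyak and Juditsky (1992).

**Step 1: the noise.** Let $\mathcal F_j$ be generated by the first $j-1$ samples and by $z_j$. Let $K$ be the transition kernel of $(z_j)$. Fix a pair $z$, and define

$$h:=\sum_{k\ge0}\big(K^k\mathbf 1_z-d(z)\big).$$

The $k$-th term has norm at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$. Hence $\|h\|\le2t_{\rm mix}$, and $h$ solves the Poisson equation $h-Kh=\mathbf 1_z-d(z)$. This gives the decomposition

$$\xi_j(z)=\xi_j^*(z)+\eta_j(z)+\big(h(z_j)-h(z_{j+1})\big)b_j(z),$$

where

$$\begin{aligned}\xi_j^*(z)&:=\gamma\mathbf 1\{z_j=z\}\big(V^*(s_j')-PV^*(z)\big),\\ \eta_j(z)&:=\big(h(z_{j+1})-Kh(z_j)\big)b_j(z)+\gamma\mathbf 1\{z_j=z\}\big((V_j-V^*)(s_j')-P(V_j-V^*)(z)\big).\end{aligned}$$

Both are $\mathcal F_{j+1}$-measurable and have mean zero given $\mathcal F_j$. Since $\|b_j\|\le2x_j$, we have $\|\eta_j\|\lesssim x_j$.

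By (4), the total variation of $b_j(z)$ over $u\le j\le t$ is at most $2H+6H\sum_{j=u}^t\beta_j$. Also $\sum_{j=u}^t\beta_j\le3(t-u+1)^{1/3}$. Summing the last term of the decomposition by parts gives

$$\Big\|\sum_{j=u}^t(\xi_j-\xi_j^*-\eta_j)\Big\|\lesssim(t-u+1)^{1/3}.\tag{10}$$

Azuma–Hoeffding now yields

$$\Big\|\sum_{j=u}^t\xi_j\Big\|\lesssim\sqrt{t-u+1}\qquad\text{for all }1\le u\le t\le T.\tag{11}$$

**Step 2: a first bound for the target.** Dividing (1) by $\beta_j$ and averaging over $j\le t$ gives

$$D(r+\gamma P\bar V_t-\bar Q_t)+\bar\xi_t=\frac1t\sum_{j\le t}j^{2/3}(\Delta_{j+1}-\Delta_j).$$

Proposition 1 gives $\|\bar V_t-M_t\|\le8Ht^{-2/3}$. Summing by parts and using $j^{2/3}-(j-1)^{2/3}\le j^{-1/3}$, we obtain

$$\big\|\mathbf T\bar Q_t-\bar Q_t+D^{-1}\bar\xi_t\big\|\lesssim t^{-2/3}+t^{-1/3}\|\Delta_{t+1}\|+\frac1t\sum_{j\le t}j^{-1/3}\|\Delta_j\|.\tag{12}$$

Since $\mathbf T$ is a $\gamma$-contraction, $\|Q-Q^*\|\le H\|\mathbf TQ-Q\|$ for every $Q$. Thus (11), (12) and $\|\Delta_j\|\le2H$ imply $\|\bar Q_t-Q^*\|\lesssim t^{-1/3}$ for $t\le T$. It follows that

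$$\|V_t-V^*\|-\|\Delta_t\|\le\max_sg(s,\pi_t(s))\lesssim t^{-1/3}.\tag{13}$$

**Step 3: the online estimate.** Fix $2\le t\le T+1$ and let $u=\lceil t/2\rceil$. Define $W_u=0$ and $W_{j+1}=(I-\beta_jD)W_j+\beta_j\xi_j$. For a pair $z$ and $u\le j\le k<t$, put

$$\Xi_j=\sum_{l=j}^k\beta_l\xi_l(z),\qquad p_j=\prod_{l=j+1}^k(1-\beta_ld(z)).$$

The stepsizes decrease, so (11) and summation by parts give $|\Xi_j|\lesssim\beta_u\sqrt{k-j+1}$. Moreover,

$$W_{k+1}(z)=p_u\Xi_u+\sum_{j=u+1}^k(p_j-p_{j-1})\Xi_j .$$

This is a convex combination. Under its weights, $k-j+1$ has mean $\sum_{j=u}^kp_j\le1/(c\beta_t)$. Jensen's inequality therefore gives

$$\|W_{k+1}\|\lesssim\beta_u/\sqrt{\beta_t}\lesssim t^{-1/3}.$$

The difference $Z_j=\Delta_j-W_j$ satisfies

$$Z_{j+1}=(I-\beta_jD)Z_j+\beta_jD\gamma P(V_j-V^*).$$

By (13), there is $\omega\lesssim t^{-1/3}$ such that $\|V_j-V^*\|\le\|Z_j\|+\omega$ for $u\le j<t$. Hence

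$$(\|Z_{j+1}\|-H\omega)_+\le(1-c\beta_j/H)\,(\|Z_j\|-H\omega)_+ .$$

Since $t-u\ge t/3$ and $e^{-v}\le1/v$ for $v>0$,

$$\|\Delta_t\|\le\|W_t\|+H\omega+2H\exp\big(-ct^{1/3}/(3H)\big)\lesssim t^{-1/3}.$$

Together with (13), this gives a deterministic $C\lesssim1$ such that $x_t\le Ct^{-1/3}$ for all $t\le T$.

**Step 4: a second bound for the target.** The variables $\eta_j\mathbf 1\{x_j\le Cj^{-1/3}\}$ are martingale differences of size $\lesssim j^{-1/3}$. By Step 3, they equal $\eta_j$ whenever (11) holds. Azuma–Hoeffding gives $\|\sum_{j\le T}\eta_j\|\lesssim T^{1/6}$, so (10) yields $\|\bar\xi_T-\bar\xi_T^*\|\lesssim T^{-2/3}$.

Inserting the bound of Step 3 into (12) now gives

$$\big\|\mathbf T\bar Q_T-\bar Q_T+D^{-1}\bar\xi_T^*\big\|\lesssim T^{-2/3}.\tag{14}$$

By (11), $\|\bar\xi_T^*\|\lesssim T^{-1/2}$. Hence $\|M_T-V^*\|\le\|\bar Q_T-Q^*\|\lesssim T^{-1/2}$.

**Step 5: comparison with the empirical DMDP.** Let $N(z)$ count the visits to $z$ among the first $T$ samples. The Poisson equation and Azuma–Hoeffding give, for all $z$ and $s'$,

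$$|N(z)-Td(z)|\lesssim\sqrt T,\qquad N(z)\,\big|\hat P(s'\mid z)-P(s'\mid z)\big|\lesssim\sqrt T.$$

Together they imply that every row of $\hat P-P$ has $\ell_1$ norm $\lesssim T^{-1/2}$.

Let $\hat{\mathbf T}$ be the empirical Bellman operator. Since $\bar\xi_T^*(z)=\gamma\frac{N(z)}T(\hat P-P)V^*(z)$,

$$\big(\hat{\mathbf T}\bar Q_T-\mathbf T\bar Q_T-D^{-1}\bar\xi_T^*\big)(z)=\gamma(\hat P-P)(M_T-V^*)(z)+\gamma\Big(1-\frac{N(z)}{Td(z)}\Big)(\hat P-P)V^*(z).$$

Both terms on the right have absolute value $\lesssim1/T$. By (14),

$$R:=\|\hat{\mathbf T}\bar Q_T-\bar Q_T\|\lesssim T^{-2/3}.$$

Contraction of $\hat{\mathbf T}$ gives $\|\bar Q_T-\hat Q_T\|\le HR$. Since $\pi_T$ is greedy for $\bar Q_T$, its value in the empirical DMDP is within $HR$ of $M_T$. It is therefore $2HR$-optimal in that DMDP. $\blacksquare$
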